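# A sharp exponential inequality for stationary locally dependent time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best exponent in Hoeffding's inequality for the upper tail of sums of strictly stationary, $(m-1)$-dependent random variables with values in $[0,1]$ and mean $p\ge\frac12$. For every $m\ge2$ the least favourable sequence is a moving minimum of independent Bernoulli variables, and among 0-1 sequences it is the only one that maximizes the growth rate of the moment generating function. The bound holds for every sample size $n$, and its exponent remains exact when $m=m(n)\to\infty$ with $m(n)/n\to0$. We deduce the exact worst-case large deviation rate for the downward fluctuations of the empirical process on intervals of probability at most $\frac12$. The condition $p\ge\frac12$ cannot be dropped.

*AMS subject classifications:* primary 60E15, 60F10, secondary 60G10, 62G30.

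*Key words and phrases:* local dependence, stationarity, Hoeffding's inequality, moving minimum, local fluctuation inequality.

## 1 Introduction

Following Einmahl and Ruymgaart (1998), call a sequence $\{X_i\}$ locally dependent of order $m$ if

$$\sigma(X_i:i\le t)\ \text{ and }\ \sigma(X_i:i\ge t+m)\ \text{ are independent for every } t. \tag{1.1}$$

Their inequality for the local fluctuations of the empirical process has an exponent proportional to $n/m$. It rests on the device of Hoeffding (1963), who splits the sample into $m$ subsamples of independent variables; see Janson (2004) for general dependency graphs. For a sum $S_n$ of $n$ variables with values in $[0,1]$ and mean $p$, and $n$ a multiple of $m$, this device gives

$$\mathbf E z^{S_n}\le(1-p+pz^m)^{n/m},\qquad z>1. \tag{1.2}$$

Equality holds when each of $n/m$ independent Bernoulli variables is repeated $m$ times. But that series is not stationary, and a random shift of the origin makes it stationary only by destroying (1.1). The explicit examples of Einmahl and Ruymgaart, on the other hand, are stationary. This suggests a question. Which *stationary* locally dependent series is least favourable, and what exponent does it give?

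We answer this for upward deviations when $p\ge\frac12$, and hence, by taking complements, for downward deviations when $p\le\frac12$. Put $b=p^{1/m}$ and let the $\xi_i$ be independent Bernoulli$(b)$ variables. The least favourable series is

$$X_i^*:=\min(\xi_i,\dots,\xi_{i+m-1}), \tag{1.3}$$

and the base $(1-p+pz^m)^{1/m}$ in (1.2) is replaced by the strictly smaller root $g>1$ of

$$g^{m-1}(g-1)(g-bz)=p(1-b)(z-1). \tag{1.4}$$

The closest earlier result known to us concerns $m=2$. Gandolfi, Keane and de Valk (1989), following work of Katz (1971) on 0-1 matrices, showed that (1.3) then maximizes $\mathbf P\{X_0=X_1=1\}$ for $p\ge\frac12$. It follows easily that for $m=2$ it maximizes every probability $\mathbf P\{X_i=1,\ i\in T\}$, and hence $\mathbf Ez^{S_n}$.

For $m\ge3$ such a termwise comparison is false. With $m=3$, the sequence $\zeta_i\zeta_{i+2}$, for independent Bernoulli$(\sqrt p)$ variables $\zeta_i$, has a larger correlation at lag 2 than (1.3). So joint probabilities of all orders have to be traded against one another. Our main tool for this is a pathwise rearrangement inequality, which reduces the growth rate of $\mathbf Ez^{S_n}$ to a weighted sum of pair correlations and loses nothing for (1.3).

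The pair correlations are bounded in Section 2, and the main theorem is proved in Section 3. Section 4 gives tail bounds, a local fluctuation inequality, and their sharpness for arrays of order $m(n)$. Section 5 contains two applications and a comment on the opposite tail, which we do not settle.

From now on $m\ge2$, the sequence $\{X_i,\ i\in\mathbb Z\}$ is strictly stationary and satisfies (1.1), and $S_n:=X_1+\dots+X_n$. A star refers to the sequence (1.3). The rows of an array are assumed to be segments of such sequences.

## 2 A correlation inequality

In this section the $X_i$ take the values 0 and 1, and

$$\mathbf P\{X_0=1\}=p\in[\tfrac12,1),\qquad \rho_k:=\mathbf P\{X_k=1\mid X_0=1\}. \tag{2.1}$$

Note that $\rho_k^*=b^k$ for $0\le k\le m$.

**Theorem 2.1.** *Under (2.1) we have*

$$\sum_{k=1}^r\rho_k\le\sum_{k=1}^rb^k,\qquad r=1,\dots,m-1. \tag{2.2}$$

**Proof.** We first show that, for positive integers $k_1,\dots,k_\nu$,

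$$P:=\rho_{k_1}\cdots\rho_{k_\nu}\le p\quad\text{whenever } k_1+\dots+k_\nu\ge m. \tag{2.3}$$

Suppose that $P>p$. Extend the $k_i$ periodically to $i\in\mathbb Z$, and put $t_0=0$, $t_i=t_{i-1}+k_i$, so that $t_{i+\nu}-t_i\ge m$. The event $E_i:=\{X_{t_{i-1}}=1,\ X_{t_i}=0\}$ has probability $p(1-\rho_{k_i})$. Let $c_N$ be the probability that none of $E_1,\dots,E_N$ occurs, with $c_N=1$ for $N\le0$. We claim that

$$c_N\ge\rho_{k_N}c_{N-1}\quad\text{for all }N. \tag{2.4}$$

This is trivial for $N\le0$. If $N\ge1$ and (2.4) holds for all smaller indices, then $c_{N-1}\ge Pc_{N-1-\nu}\ge pc_{N-1-\nu}$. Since $E_N$ is independent of $(E_1,\dots,E_{N-1-\nu})$,

$$c_{N-1}-c_N\le p(1-\rho_{k_N})c_{N-1-\nu}\le(1-\rho_{k_N})c_{N-1},$$

which proves (2.4). Hence $c_{j\nu}\ge P^j$.

If none of $E_1,\dots,E_{j\nu}$ occurs, then the independent variables $X_{t_0},X_{t_\nu},\dots,X_{t_{j\nu}}$ form a nondecreasing sequence. As $1-p\le p$, this has probability at most $(j+2)p^{j+1}$. Letting $j\to\infty$ gives a contradiction, and (2.3) follows.

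Next let $x_1\ge\dots\ge x_{m-1}$ be the ordered values of $\rho_1,\dots,\rho_{m-1}$. Fix $r\le m-1$, and let $l_1<\dots<l_r$ be lags at which $x_1,\dots,x_r$ occur, in some order. Then $l_j\ge j$. For $i\ge1$ define

$$h(i):=\max\Big\{\rho_{l_{j_1}}\cdots\rho_{l_{j_\nu}}:\ \nu\ge1,\ 1\le j_1,\dots,j_\nu\le r,\ j_1+\dots+j_\nu=i\Big\}.$$

We have $h(i+j)\ge h(i)h(j)$, and $h(i)\ge\rho_{l_i}$ for $i\le r$. Moreover $h(m)\le p$ by (2.3). The products $H(i):=h(1)\cdots h(i)$ satisfy

$$H(i)^2=\prod_{j=1}^ih(j)h(i+1-j)\le h(i+1)^i. \tag{2.5}$$

Thus $H(i+1)^i\ge H(i)^{i+2}$, that is, $H(i)^{1/(i(i+1))}$ is nondecreasing in $i$. By (2.5) its value at $i=m-1$ is at most $p^{1/(2m)}$. Therefore

$$x_1\cdots x_r\le H(r)\le b^{1+\dots+r},\qquad r=1,\dots,m-1. \tag{2.6}$$

If $x_r>0$, then

$$\sum_{k=1}^r(x_k-b^k)\le\sum_{k=1}^rx_k\log(x_k/b^k)\le0,$$

by (2.6) and summation by parts. Further terms with $x_k=0$ only decrease the left side. Since $\rho_1+\dots+\rho_r\le x_1+\dots+x_r$, we obtain (2.2). ∎

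**Remark 2.1.** The induction (2.4) is the one used to prove the Lovász local lemma; compare Shearer (1985) and, for finitely dependent processes, Holroyd and Liggett (2016). The passage from (2.3) to (2.6) is related to the rearrangement of subadditive functions in Basu, Conforti and Di Summa (2019).

## 3 The moment generating function

For $0<p<1$ and $z>1$ let

$$\Phi(y):=y^{m-1}(y-1)(y-bz)-p(1-b)(z-1). \tag{3.1}$$

This function is negative on $[1,\max(1,bz)]$ and increases strictly to infinity afterwards. So it has exactly one zero $g=g_{m,p}(z)$ in $(1,\infty)$, and for $y>1$ the sign of $\Phi(y)$ is that of $y-g$.

**Theorem 3.1.** *Let $z>1$.*

*(i) If the $X_i$ take values in $[0,1]$ and have mean $p\in[\frac12,1)$, then*

$$\mathbf Ez^{S_n}\le g^{\,n+m-1},\qquad n\in\mathbb N. \tag{3.2}$$

*(ii) For every $p\in(0,1)$,*

$$z^{1-m}g^{\,n+m-1}\le\mathbf Ez^{S_n^*}\le g^{\,n+m-1},\qquad n\in\mathbb N. \tag{3.3}$$

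*(iii) If (2.1) holds and the law of $\{X_i\}$ differs from that of $\{X_i^*\}$, then $\lim_n(\mathbf Ez^{S_n})^{1/n}<g$.*

**Proof.** In (i) we may replace $X_i$ by $1\{V_i\le X_i\}$, where the $V_i$ are independent uniform variables, independent of $\{X_i\}$. This preserves the assumptions and does not decrease $\mathbf Ez^{S_n}$, because $z^x\le1+(z-1)x$ on $[0,1]$. So let the $X_i$ take the values 0 and 1, and define $\rho_k$ as in (2.1). Steps 1 to 3 hold for all $p\in(0,1)$.

*Step 1: the growth rate.* Write $M_t:=z^{S_t}$, $M_0:=1$ and $Z_t:=\mathbf EM_t$. Blocks of length $n$ separated by $m-1$ indices are independent, so

$$Z_n^j\le Z_{j(n+m-1)}\le z^{j(m-1)}Z_n^j.$$

Since $Z_t$ increases with $t$, it follows that $\gamma:=\lim Z_t^{1/t}$ exists and that

$$Z_n\le\gamma^{n+m-1}\le z^{m-1}Z_n. \tag{3.4}$$

Also $z^p\le\gamma\le z$, by Jensen's inequality. For (i) and (ii) it suffices to show that $\gamma\le g$ and $\gamma^*=g$.

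*Step 2: a pathwise inequality.* For $t\ge2m$ and $k=0,\dots,m-1$ define

$$W_{t,k}:=M_{j-1}\{z^k(1-X_j)+z^mX_j\},\qquad j=t-m-k. \tag{3.5}$$

This variable depends only on the $X_i$ with $i\le t-k-m$, so it is independent of $(X_{t-k},X_t)$.

Put $y_k:=X_{t-m-k}$. Since $M_{t-m}=M_{j-1}z^{y_0+\dots+y_k}$, we have $W_{t,k}=M_{t-m}z^{\pi(k)}$, where

$$\pi(k)=\begin{cases}\#\{i<k:y_i=0\},&\text{if }y_k=0,\\ m-1-\#\{i<k:y_i=1\},&\text{if }y_k=1.\end{cases}$$

Thus $\pi$ numbers the zeros upwards from 0 and the ones downwards from $m-1$. In particular, *$\pi$ is a permutation of $\{0,\dots,m-1\}$.*

Let $h$ be the number of zeros among $X_{t-m+1},\dots,X_t$. Then $M_t=z^{m-h}M_{t-m}$. A sum of $h$ distinct powers $z^{\pi(k)}$ is at most $z^{m-h}+\dots+z^{m-1}=(z^m-z^{m-h})/(z-1)$. Consequently

$$\Gamma_t:=z^mM_{t-m}-M_t-(z-1)\sum_{k=0}^{m-1}(1-X_{t-k})W_{t,k}\ \ge\ 0. \tag{3.6}$$

We record a case of strict inequality and a case of equality.

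(a) Let $A_t$ be the event that $X_{t-m}=X_t=1$ and $h\ge1$. On $A_t$ we have $\pi(0)=m-1$, while the term $k=0$ is absent from the sum. The largest power is therefore missed, and $\Gamma_t\ge(z-1)^2M_{t-m}$. With $\eta:=\mathbf P(A_t)$, and using $M_{t-m}\ge M_{t-2m}$ and (1.1), we get

$$\mathbf EX_t\Gamma_t\ge(z-1)^2\eta Z_{t-2m}. \tag{3.7}$$

(b) In the sequence (1.3) every maximal run of zeros has length at least $m$. Suppose $X_t^*=1$ and $h\ge1$. Then the $h$ zeros are those with $k=m-h,\dots,m-1$, and their run extends far enough to the left that $y_0=\dots=y_{m-h-1}=0$. So $\pi$ maps $\{m-h,\dots,m-1\}$ onto itself, and $\Gamma_t^*=0$. The case $h=0$ is trivial. Hence

$$X_t^*\Gamma_t^*=0. \tag{3.8}$$

*Step 3: expectations.* From $M_j-M_{j-1}=(z-1)M_{j-1}X_j$ we obtain

$$(z-1)\mathbf EM_{j-1}X_j=Z_j-Z_{j-1},\qquad (z-1)\mathbf EM_{j-1}(1-X_j)=zZ_{j-1}-Z_j.$$

Also $\mathbf EX_t(1-X_{t-k})=p(1-\rho_k)$. By the independence noted after (3.5), and again with $j=t-m-k$,

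$$\mathbf EX_t\Gamma_t=pz^mZ_{t-m}-\frac{z(Z_t-Z_{t-1})}{z-1}-p\sum_{k=1}^{m-1}(1-\rho_k)\{z^k(zZ_{j-1}-Z_j)+z^m(Z_j-Z_{j-1})\}. \tag{3.9}$$

By (3.4), $Z_t\gamma^{-t}$ lies between two positive constants. So $N_T:=\sum_{t=2m}^TZ_t\gamma^{-t}\to\infty$, and for $0\le c\le2m$,

$$\sum_{t=2m}^TZ_{t-c}\gamma^{-t}=\gamma^{-c}N_T+O(1).$$

Multiply (3.7) by $\gamma^{m+1-t}/N_T$, sum over $2m\le t\le T$, insert (3.9), and let $T\to\infty$. This gives

$$pz^m\gamma-\frac{z\gamma^m(\gamma-1)}{z-1}-p\sum_{k=1}^{m-1}(1-\rho_k)w_k\ \ge\ (z-1)^2\gamma^{1-m}\eta, \tag{3.10}$$

where

$$w_k:=\gamma^{-k}\{(z-\gamma)z^k+(\gamma-1)z^m\}>0.$$

For the sequence (1.3), the left side of (3.10) is zero, by (3.8).

Let $\Psi$ denote the left side of (3.10) with $b^k$ in place of $\rho_k$. We show that it factorizes. Put

$$Q:=\sum_{i=0}^{m-1}(bz)^i\gamma^{m-1-i}>0,\qquad\text{so that}\quad(\gamma-bz)Q=\gamma^m-pz^m.$$

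We have $w_k=v_k-v_{k+1}$ with $v_k:=\gamma^{1-k}(z^m-z^k)$, and $v_m=0$. Summation by parts yields

$$\sum_{k=1}^{m-1}(1-b^k)w_k=(1-b)\sum_{k=1}^mb^{k-1}v_k=(1-b)\gamma^{1-m}\Big\{z^m\frac{\gamma^m-p}{\gamma-b}-zQ\Big\}.$$

Inserting this in $\Psi$, we find

$$(z-1)\gamma^{m-1}\Psi+zQ\,\Phi(\gamma)=pz^m\Big\{\gamma^{m-1}(z-\gamma)-(1-b)(z-1)\frac{\gamma^m-p}{\gamma-b}\Big\}.$$

Because $(z-\gamma)(\gamma-b)=(1-b)(z-1)\gamma-(\gamma-1)(\gamma-bz)$, the expression in braces equals $-\Phi(\gamma)/(\gamma-b)$. Hence

$$(z-1)\gamma^{m-1}\Psi=-\Phi(\gamma)\Big\{zQ+\frac{pz^m}{\gamma-b}\Big\}, \tag{3.11}$$

and the last factor is positive. For the sequence (1.3) we have $\Psi=0$, so $\gamma^*=g$. This proves (ii).

*Step 4: proof of (i).* Now let $p\ge\frac12$. Then $\gamma\ge\sqrt z$, and so $0\le z-\gamma\le\sqrt z\,(\gamma-1)$. It follows that for $k\le m-1$,

$$w_k-w_{k+1}=\gamma^{-k-1}\{(\gamma-1)^2z^m-(z-\gamma)^2z^k\}\ge0.$$

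The weights are thus positive and nonincreasing. Theorem 2.1 and summation by parts give $\sum_{k=1}^{m-1}\rho_kw_k\le\sum_{k=1}^{m-1}b^kw_k$. By (3.10),

$$\Psi\ge(z-1)^2\gamma^{1-m}\eta\ge0. \tag{3.12}$$

By (3.11) we have $\Phi(\gamma)\le0$, that is, $\gamma\le g$.

*Step 5: proof of (iii).* Suppose $\gamma=g$. Then (3.11) and (3.12) give $\eta=0$. So, almost surely, two ones at distance $m$ have only ones between them. Writing $u_N:=\mathbf P\{X_1=\dots=X_N=1\}$, we get $u_{im+1}=p^{i+1}$ for all $i\ge0$. By (1.1),

$$u_N^j\ge u_{j(N+m-1)}\ge p^{\,j(N+m-1)/m+2},$$

and letting $j\to\infty$ gives $u_N\ge b^{N+m-1}$.

In particular $p\rho_k\ge u_{k+1}\ge pb^k$. By (2.2) both inequalities are equalities for $k<m$. Thus two ones at any distance less than $m$ also have only ones between them.

Write $N-1=im+k$ with $0\le k<m$. Looking only at the indices $1,\ 1+k,\ 1+k+m,\dots,N$ gives $u_N\le p\rho_kp^i=b^{N+m-1}$. Hence $u_N=u_N^*$ for all $N$.

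Finally, split a finite set $T\subset\mathbb Z$ at its gaps of length at least $m$. Then $\mathbf P\{X_i=1,\ i\in T\}$ is a product of numbers $u_N$, and equals the same probability for (1.3). These probabilities determine the law of the sequence. ∎

**Remark 3.1.** Inequality (3.6) also contains Hoeffding's bound. Since $(z-1)\sum_kW_{t,k}=(z^m-1)M_{t-m}$, we have

$$\mathbf E\Gamma_t=(1-p+pz^m)Z_{t-m}-Z_t.$$

If $X_{t-m}=X_t=0$ with a one in between, the smallest power occurs in (3.6) although $h<m$, so $\Gamma_t\ge(z-1)^2M_{t-m}$. This pattern has positive probability for (1.3). Averaging as in Step 3 shows that $g^m<1-p+pz^m$. So the improvement over (1.2) is strict for every $z>1$.

**Remark 3.2.** Part (i) fails for every $p<\frac12$ and every $m\ge2$. Consider the moving *maximum* of $m$ independent Bernoulli variables, chosen to have mean $p$. Its covariance at lag $k=\tau m\le m$ exceeds that of (1.3) by

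$$f(\tau)=(1-p)^{1+\tau}-p^{1+\tau}+2p-1.$$

We have $f(0)=f(1)=0$ and $f(-1)<0$, and $f'$ has at most one real zero. So $f>0$ on $(0,1)$.

Both sequences are functions of irreducible, aperiodic finite Markov chains. For each of them $\log\gamma$ is therefore analytic in $\log z$ near 0, with the mean and the long-run variance as its first two derivatives. Hence the moving maximum has $\gamma>g$ when $z$ is close to 1.

## 4 Tail bounds and local fluctuations

To treat bounded and unbounded $m$ together, put $\mu:=\log(1/p)$ and

$$K_{m,p}(s):=m\log g_{m,p}(e^{s/m}),\qquad s>0.$$

Let $K_{\infty,p}(s)$ be the unique solution $L>\max(0,s-\mu)$ of

$$Le^L(L+\mu-s)=p\mu s. \tag{4.1}$$

Set $K_{m,p}(0):=0$, and for $m\in\{2,3,\dots,\infty\}$ define

$$J_{m,p}(x):=\sup_{s\ge0}\{sx-K_{m,p}(s)\}. \tag{4.2}$$

We need some elementary properties of these functions. For finite $m$ we have $\max(0,s-\mu)\le K_{m,p}(s)\le s$, and equation (1.4), multiplied by $m^2$, tends to (4.1) as $m\to\infty$. By uniqueness of the roots, $K_{m,p}(s)$ is jointly continuous in $(1/m,p,s)$. Hence $J_{m,p}(x)$ is jointly lower semicontinuous in $(1/m,p,x)$. It is also nonnegative, convex and nondecreasing in $x$.

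By (3.3) each $K_{m,p}$ is convex, and by the implicit function theorem it is differentiable on $(0,\infty)$. The defining equations give $K_{m,p}'(0+)=p$, and $s-K_{m,p}(s)\to\mu$ as $s\to\infty$. In particular $K_{m,p}'$ takes every value in $(p,1)$, and $J_{m,p}(1)=\mu$.

In the asymptotic statements we assume that $m=m(n)$ satisfies

$$m(n)\to m_0\in\{2,3,\dots,\infty\},\qquad m(n)/n\to0. \tag{4.3}$$

**Theorem 4.1.** *If the $X_i$ take values in $[0,1]$ and have mean $p\in[\frac12,1)$, then for all $n$ and all $x\le1$,*

$$\mathbf P\{S_n\ge nx\}\le\exp\Big(-\frac nm\,J_{m,p}\Big(x-\frac mn\Big)\Big). \tag{4.4}$$

*The exponent is exact: under (4.3), for fixed $p\in[\frac12,1)$ and $p<x\le1$,*

$$\frac mn\log\mathbf P\{S_n^*\ge nx\}\to-J_{m_0,p}(x). \tag{4.5}$$

**Proof.** Markov's inequality and (3.2), with $z=e^{s/m}$, give

$$\mathbf P\{S_n\ge nx\}\le\exp\Big(-\frac{n+m-1}m\,J_{m,p}\Big(\frac{nx}{n+m-1}\Big)\Big).$$

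This implies (4.4), since $nx/(n+m-1)\ge x-m/n$. By lower semicontinuity we also get the upper bound in (4.5).

For $x=1$ the lower bound follows from $\mathbf P\{S_n^*=n\}=p^{(n+m-1)/m}$. For $x<1$ we use the usual change of measure. By (3.3),

$$\frac mn\log\mathbf E\exp(sS_n^*/m)\to K_{m_0,p}(s),\qquad s>0.$$

Given $x'\in(x,1)$, choose $s>0$ with $K_{m_0,p}'(s)=x'$. Under the law with density proportional to $\exp(sS_n^*/m)$ we have $S_n^*/n\to x'$ in probability, by the exponential Markov inequality. So the lower limit in (4.5) is at least $K_{m_0,p}(s)-sx'=-J_{m_0,p}(x')$. Now let $x'\downarrow x$, using that the finite convex function $J_{m_0,p}$ is continuous on $(p,1)$. ∎

Now let the $X_i$ be real valued, with an arbitrary distribution function $F$. Let $\hat F_n$ be the empirical distribution function and $\Delta_n:=\hat F_n-F$. As in Einmahl and Ruymgaart (1998), $\Delta_n\{I\}$ denotes the increment over a half-open interval $I$, and we fix an interval $I_0$ with $F\{I_0\}\le q\le\frac12$. Their inequality (3.5) splits the local fluctuation into an upward and a downward part. We consider the downward part,

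$$D_n^-:=\sup_{I\subset I_0}\,(-\Delta_n\{I\}).$$

For $0<\lambda\le q$ put

$$R_m(q,\lambda):=\inf_{\lambda\le u\le q}J_{m,1-u}(1-u+\lambda). \tag{4.6}$$

**Theorem 4.2.** *Let $F\{I_0\}\le q\le\frac12$, $0<\lambda\le q$ and $0<\varepsilon<1$. If $n\ge2m/(\varepsilon\lambda)$, then*

$$\mathbf P\{D_n^-\ge\lambda\}\le\Big(\frac{4q}{\varepsilon\lambda}\Big)^2\exp\Big(-\frac nm\,R_m\big(q,(1-\varepsilon)\lambda\big)\Big). \tag{4.7}$$

*Under (4.3), for fixed $q$ and $\lambda$,*

$$\frac mn\log\sup\mathbf P\{D_n^-\ge\lambda\}\to-R_{m_0}(q,\lambda), \tag{4.8}$$

*where the supremum is over all stationary sequences satisfying (1.1) and all $I_0$ with $F\{I_0\}\le q$.*

**Proof.** The randomized probability integral transform preserves stationarity and (1.1). So we may assume that the $X_i$ are uniform on $(0,1)$.

Place a grid of mesh $d:=\varepsilon\lambda/4$ on $I_0$. There are at most $(q/d)^2$ intervals with endpoints on the grid. Shrinking an interval to the largest grid interval it contains lowers $-\Delta_n$ by at most $2d$. So if $D_n^-\ge\lambda$, some grid interval $I$ has $-\Delta_n\{I\}\ge\lambda-2d$. Its length $u$ then satisfies $\lambda-2d\le u\le q$.

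For such an interval, apply (4.4) to the variables $1\{X_i\notin I\}$, with $p=1-u\ge\frac12$ and $x=1-u+\lambda-2d$. Since $2d+m/n\le\varepsilon\lambda$, summing over the grid intervals gives (4.7).

For the upper bound in (4.8) take $\varepsilon=2m/(n\lambda)$. The factor in front becomes $(2qn/m)^2$, which is negligible. Lower semicontinuity of $J$ and compactness of the range of $u$ give

$$\liminf_nR_{m(n)}\big(q,(1-\varepsilon)\lambda\big)\ge R_{m_0}(q,\lambda).$$

For the lower bound let the $U_i$ be independent uniform variables, let $I_0=(0,q]$, and put

$$X_i:=1-\{1-\min(U_i,\dots,U_{i+m-1})\}^m. \tag{4.9}$$

These variables are uniform. For each $u\in[\lambda,q]$, the sequence $1\{X_i>u\}$ has the form (1.3) with $p=1-u$. Apply (4.5) with $x=1-u+\lambda$, and optimize over $u$. ∎

**Remark 4.1.** The single array (4.9) attains the rate in (4.8) for all $q$ and $\lambda$. The factor in front of (4.7) grows as $\lambda\downarrow0$, so (4.7) is meant for large deviations. It does not replace the inequality of Einmahl and Ruymgaart in proofs of tightness.

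## 5 Some applications

**A. The sign test.** When $p=\frac12$, Theorem 4.1 applies to both $X_i$ and $1-X_i$. Suppose that $F(t_0)=\frac12$, and let $S_n$ count the observations exceeding $t_0$. Then for $0<\lambda\le\frac12$,

$$\mathbf P\{|S_n-\tfrac n2|\ge n\lambda\}\le2\exp\Big(-\frac nm\,J_{m,1/2}\Big(\frac12+\lambda-\frac mn\Big)\Big),$$

and the exponent is exact in the sense of (4.5).

Equation (4.1) can be solved for $s$, namely $s=L(L+\mu)e^L/(Le^L+p\mu)$. Inverting this near 0 gives

$$K_{\infty,p}(s)=ps+\tfrac12vs^2+O(s^3),\qquad v=2p(1-p)/\mu-2p^2.$$

In particular

$$J_{\infty,1/2}(\tfrac12+\lambda)=\frac{\log2}{1-\log2}\,\lambda^2+O(\lambda^3).$$

The coefficient is about $2.259$, against $2$ in Hoeffding's inequality.

**B. Sliding windows.** Any function of a window $(Y_i,\dots,Y_{i+m-1})$ of i.i.d. variables defines a stationary sequence satisfying (1.1). This includes the moving averages and truncated linear processes in Section 5 of Einmahl and Ruymgaart (1998).

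Suppose that an event of probability $u\le\frac12$, determined by one window, is estimated by its frequency over $n$ overlapping windows. Theorem 4.1 bounds the chance of underestimating $u$, however complicated the event is. The worst exponent is attained by the event that the window maximum exceeds a threshold. The number $v$ above, with $p=1-u$, is the limiting variance for sliding block maxima found by Robert, Segers and Ferro (2009).

**C. The opposite tail.** We have not determined the best exponent for upward deviations when $p<\frac12$, nor therefore for the upward part of the local fluctuation. By Remark 3.2 the moving minimum is not always least favourable there. It seems natural to ask whether the worst growth rate is always the larger of those of the moving minimum and the moving maximum.
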